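\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\X}{{\cal X}}
\newcommand{\D}{{\cal D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf ALMOST ALL BINARY CHANNELS WITH LONG MEMORY HAVE NEARLY FULL
ZERO-ERROR CAPACITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, as $m\to\infty$, almost all the graphs describing binary channels
with memory $m$ have zero--error capacity $1-\Theta(2^{-m/2})$. This is the
critical case of a phase transition for random channels over any fixed alphabet.
We also disprove a conjecture of Cohen, Fachini and K\"orner on the pentagon with
constrained inputs.
\end{abstract}

\section{Introduction}

Shannon's zero--error problem \cite{Sh} was carried over to channels with memory by
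Ahlswede, Cai and Zhang \cite{AZ}. Cohen, Fachini and K\"orner \cite{CFK} proposed to
study the binary channels systematically. They solved several cases of memory one and
remarked on the absence of general methods. Cao, Cai, Guo and Yeung \cite{CCGY}
settled the remaining binary channels of memory one. Cao, Chen and Bai \cite{CCB}
treated channels with a single distinguishable pair, and solved ten of the eleven
binary cases of memory two. As they observe, the number of channels soon becomes too
large for a case by case analysis. Here we determine, up to an exponentially small
error, the capacity of almost every binary channel with long memory.

Fix an alphabet $\X=\mathbb{Z}_q$ with $q\geq 2$, and write
$$k=m+1,\qquad N=q^m.$$
A {\em channel with memory $m$} is given by a simple graph $G$ on $\X^k$, whose
vertices we call {\em windows}. The window of index $s$ in a word $x$ is
$x[s]=x_s\dots x_{s+m}$. Two words of equal length are {\em distinguishable} if
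$\{x[s],y[s]\}\in E(G)$ for some $s$, and {\em confusable} otherwise. A {\em code} is
a set of pairwise distinguishable words, and $M(G,n)$ is the largest size of a code in
$\X^n$. Since codes can be concatenated, the Shannon--Markov capacity of $G$ is
$$C_M(G)=\lim_{n\to\infty}\frac1n\log M(G,n)=\sup_n\frac1n\log M(G,n).$$
Logarithms are binary. We call $R(G)=\log q-C_M(G)$ the {\em redundancy} of $G$.

A {\em link} is an unordered pair of distinct windows. It is {\em open} if it is not
an edge of $G$. Let every link be open with probability $r\in(0,1)$, independently of
the others. We keep $q$ and $r$ fixed and assume that $m$ is large. An event holds
{\em with high probability} (whp) if its probability tends to $1$ as $m\to\infty$.
Theorems \ref{thm:zero}--\ref{thm:super} state that whp
$$
\begin{array}{ll}
R(G)=0 & \mbox{if } r<1/q^2,\\[2mm]
R(G)=(1+o(1))\,\dfrac{(q-1)(1-r)}{2(1-qr)\ln 2}\,r^{m+1}\quad
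  & \mbox{if } 1/q^2<r<1/q,\\[4mm]
R(G)=\Theta(q^{-m/2}) & \mbox{if } r=1/q,\\[2mm]
R(G)=\Theta(1) & \mbox{if } r>1/q.
\end{array}
$$
The value $r=1/q^2$ is not treated.

For $r=1/2$ all graphs are equally likely, so the typical binary channel lies exactly
at the critical point. We obtain that {\em all but a vanishing fraction of the graphs
$G$ on $\{0,1\}^{m+1}$ satisfy}
$$1-5\cdot 2^{-m/2}\;\leq\; C_M(G)\;\leq\; 1-\frac{1}{100}\cdot 2^{-m/2}.$$
By comparison, the cliques of a typical $G$ have size $O(m)$, so that concatenating
the windows of a clique gives a rate tending to zero. The binary alphabet is
exceptional here: for every fixed $q\geq3$, almost all channels have redundancy bounded
away from zero.

The proofs borrow several known ideas. Our detours are the error events of trellis
coding \cite{V} and the diamonds of symbolic dynamics \cite{LM}. Randomly chosen sets
of allowed windows were studied, for their entropy, by McGoff \cite{McG}. The counting
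in Lemma \ref{lem:count} is a standard device for avoiding forbidden words, cf.\
\cite{Mi,Ro}. The converse in Theorem \ref{thm:super} combines the bound of Lov\'asz
\cite{L} with the trace method \cite{FK}. For random graphs without memory, the
Lov\'asz bound was estimated by Juh\'asz \cite{J}.

\section{Detours}

The links of a pair of words $(x,y)$ are the pairs $\{x[s],y[s]\}$ with
$x[s]\neq y[s]$. We call $(x,y)$ {\em open} if all its links are open, that is, if $x$
and $y$ are confusable.

A {\em detour} of {\em span} $j\geq1$ is an ordered pair $\gamma=(x,y)$ of words of
length $2m+j$ that agree in their first $m$ and their last $m$ letters, and satisfy
$x[s]\neq y[s]$ for all $\ell(\gamma)=m+j$ indices $s$. It is {\em simple} if these
$m+j$ links are distinct. Its {\em weight} is $w(\gamma)=q^{-2m-j}$. The difference
$y-x$ is nonzero in positions $m+1$ and $m+j$. Hence the detours of span $j$ have at
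most $\nu_j$ possible differences, and total weight at most $\nu_j$, where
$$\nu_1=q-1,\qquad \nu_j=(q-1)^2q^{j-2}\quad(j\geq2).$$
Two distinct confusable words that agree in their first $m$ and their last $m$ letters
form an open detour on some interval of positions. Indeed, any maximal run of indices
with $x[s]\neq y[s]$ provides one.

\begin{thm}\label{thm:zero}
If $r<1/q^2$, then whp $C_M(G)=\log q$.
\end{thm}

\proof
A shortest open detour is simple. For suppose that its links of indices $s<t$
coincide. Keep the letters up to the end of window $s$ and continue with those that
follow window $t$, exchanging the two continuations if necessary. This gives a shorter
open detour.

The expected number of simple open detours is at most
$\sum_{j\geq1}q^{2m+2j}r^{m+j}=o(1)$. So whp no detour is open, and then the
$q^{n-2m}$ words with prescribed first and last $m$ letters form a code.
\done

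For larger $r$ we need three lemmas: a concentration estimate, a construction and a
converse. Until the end of this section let $1/q^2<r\leq1/q$, and fix a constant
$L\geq1$.
\begin{itemize}
\item If $r<1/q$, put $\mu=r^m$ and call the spans $1\leq j\leq L$ {\em admissible}.
\item If $r=1/q$, put $\mu=N^{-1/2}$ and call the spans $3k\leq j\leq L\sqrt N$
{\em admissible}.
\end{itemize}
In both cases the sum of $\nu_jr^{m+j}$ over the admissible spans is $O(\mu)$. Let
$\D$ be the set of simple detours of admissible span. For a link $e$, let $X_e$ be the
total weight of the open members of $\D$ that contain $e$.

\begin{lem}\label{lem:conc}
Let $Y$ be a real function of $G$, and let $c=c(m)$ be a number. If closing any link
$e$ changes $Y$ by at most $cX_e$, then whp $Y=\E Y+o(c\mu)$.
\end{lem}

\proof
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
${\rm Var}\,Y\leq\sum_e\E(Y-Y_e)^2$ whenever each $Y_e$ is a function of the links
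other than $e$. So it suffices to prove $\E\sum_eX_e^2=o(\mu^2)$. We have
$$\E\sum_eX_e^2=\sum_{\gamma\in\D}w(\gamma)r^{\ell(\gamma)}S(\gamma),\qquad
S(\gamma)=\sum_{\gamma'\in\D}w(\gamma')\,\kappa\,r^{\ell(\gamma')-\kappa},$$
where $\kappa$ is the number of links common to $\gamma$ and $\gamma'$. We show that
$S(\gamma)=o(\mu)$ uniformly. Fix $\gamma$, and call an index of $\gamma'$ {\em old}
if its link belongs to $\gamma$.

Suppose first that $r<1/q$. Fix the span of $\gamma'=(x,y)$ and its first and last old
indices $s\leq t$. The difference $y-x$ has $O(1)$ possible values, and $x[s]$, $x[t]$
have $O(m)$ each. At most $L$ letters of $x$ lie between these two windows. The
remaining letters number $u=\ell(\gamma')-(t-s+1)\leq\ell(\gamma')-\kappa$, and
$q^ur^u\leq1$. Hence $S(\gamma)\leq m^{O(1)}N^{-2}$, which is $o(r^m)$ because
$r>1/q^2$.

Now let $r=1/q$ and fix the span $j$ of $\gamma'$. Call the first $m$ and the last $m$
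positions the two {\em end zones}. Draw a pair of words of length $2m+j$ uniformly
among the $q^{2m+2j}$ pairs agreeing in the end zones, and let $\kappa$ be its number
of old indices. Span $j$ contributes at most $N^{-1}\E[\kappa q^\kappa]$ to
$S(\gamma)$.

We group the old indices into {\em chains}. Start from the first old index $t_0$. Let
$t_i$ be the last old index in $(t_{i-1},t_{i-1}+k]$, as long as there is one. When
there is none, the next old index starts a new chain. Different chains cover disjoint
sets of positions, so their letters are independent.

Consider a possible chain $t_0<\dots<t_h$ with $h\geq1$. Put $a_i=t_i-t_{i-1}$ and
$a=t_h-t_0$. No index in $(t_i,t_{i-1}+k]$ is old. So the number of old indices in
$[t_0,t_h]$ is at most
$$1+a_1+\sum_{i=2}^h(a_i+a_{i-1}-k)=1+2a-a_h-(h-1)k.$$
The links of $\gamma$ give at most $\Lambda=3L\sqrt N$ ordered pairs of windows. The
$k+a$ positions covered by the chain can therefore be filled in at most
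$$\Lambda^h\min\{\Lambda,q^{2a_h}\}\leq\Lambda^{h+1/2}q^{a_h}$$
ways. Each filling has probability $q^{z-2(k+a)}$, where $z$ of these positions lie in
the end zones. Thus the chain contributes to $\E q^\kappa$ a factor of at most
\begin{equation}\label{eq:chain}
q^{1+z}\Lambda^{h+1/2}q^{-(h+1)k}\leq q^{1+z}N^{-1/4}(\Lambda/N)^{h+1}.
\end{equation}
For $h=0$ the factor is at most $q^{1+z}\Lambda q^{-2k}$, and we use the bound for
$h=1$.

There are at most $k^h$ choices of the $a_i$. Given these, there are $O(\sqrt N)$
locations with $z=0$, and at most $2m$ with $z>0$. We have $q^z\leq N$ unless the chain
meets both end zones. In that case $q^z\leq N^2$, and $h\geq3$ because $j\geq3k$. Let
$\Sigma$ be the sum, over all possible chains, of $2^{h+1}$ times the bound
(\ref{eq:chain}). Since $\Lambda/N=O(N^{-1/2})$, we get
$\Sigma\leq m^{O(1)}N^{-1/4}$.

Finally, $\kappa$ is at most $k$ times the product of $2^{h+1}$ over the chains.
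Summing over the nonempty sets of disjoint chains gives
$\E[\kappa q^\kappa]\leq k(e^\Sigma-1)$. Therefore
$S(\gamma)\leq m^{O(1)}N^{-3/4}=o(\mu)$.
\done

We turn to the construction. A {\em lasso} is an ordered pair of words that agree in
their first $m$ letters and differ in every window, and whose last link, but no other,
repeats an earlier link. Every detour that is not simple begins with a lasso. A lasso
has more than $k$ windows, since each of its first $k$ links has its first
disagreement in a different place.

Choose an integer $T>k$, or $T=\infty$. A word on an interval $I$ of integers is
{\em allowed} if it is $0$ in all positions divisible by $T$. For $T=\infty$ every word
is allowed. Among the pairs of allowed words on $I$, take half the number of open
simple detours, and add the number of open lassos. Let $f(I)$ be this quantity divided
by the number of allowed words on $I$.

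\begin{lem}\label{lem:count}
Suppose that numbers $\lambda_i\in[0,1)$, $i\in\mathbb{Z}$, satisfy
\begin{equation}\label{eq:cond}
\sum_{I:\,\max I=i}f(I)\prod_{j\in I,\ j<i}(1-\lambda_j)^{-1}\leq\lambda_i
\quad\mbox{for all } i.
\end{equation}
Then $M(G,n)\geq q^{\,n-\lfloor n/T\rfloor-2m}\prod_{i=1}^n(1-\lambda_i)$.
\end{lem}

\proof
On each interval $I$, forbid the lexicographically larger word of every detour counted
in $f(I)$, and the first word of every lasso counted there. This forbids at most a
fraction $f(I)$ of the allowed words on $I$. Let $p_n$ be the fraction of allowed words
on $[1,n]$ that contain no forbidden word, with $p_0=1$. Then
$$p_n\geq p_{n-1}-\sum_{I\subseteq[1,n],\ \max I=n}f(I)\,p_{\min I-1}.$$
Induction and (\ref{eq:cond}) give $p_n\geq(1-\lambda_n)p_{n-1}$.

Keep a largest set of surviving words with the same first and last $m$ letters. Two
distinct confusable ones would contain an open detour, hence an open simple detour or
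an open lasso, and one of them would not have survived. So this set is a code.
\done

If $|I|=2m+j$, the detours contribute to $\E f(I)$ at most
\begin{equation}\label{eq:det}
\tfrac12\min\{\nu_j,\ q^{\,j-\lfloor j/T\rfloor}\}\,r^{m+j}.
\end{equation}
If $|I|=m+t$ with $t>k$, the lassos contribute at most
\begin{equation}\label{eq:las}
2t\,N^{-2}(qr)^{t-1}q^{-\lfloor(t-k)/T\rfloor}.
\end{equation}
Indeed, a lasso $(x,y)$ is determined by the first $t-1$ letters of $x$, the
difference $y-x$ in the last $t-k$ of these positions, and the index and orientation of
the link that is repeated. It is open with probability $r^{t-1}$. Also, the last $k$
positions of $I$ carry at least $N$ allowed words.

Our converse pairs off confusable blocks.

\begin{lem}\label{lem:match}
Let $n=n(m)$ satisfy $2m<n\leq\sqrt N/4$. Then whp
$$R(G)\ln2\geq\frac{(1-n^2/N)(3-2e^{2n^2r^m})}{2n}
\sum_j(n-2m-j+1)\,\nu_jr^{m+j}-o(\mu),$$
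where $j$ runs over the admissible spans not exceeding $n-2m$.
\end{lem}

\proof
Call a pair of distinct words $x,y\in\X^n$, with difference $d=y-x$, {\em regular} if
the following hold.
\begin{enumerate}
\item[(a)] The first $m$ and the last $m$ letters of $d$ vanish. The interval from its
first to its last nonzero letter has an admissible length $j$.
\item[(b)] We have $\Psi(d):=N^{-1}\sum_Iq^{|I|}\leq1/m$, where $I$ runs over the
subintervals of that interval with $1\leq|I|\leq m$ on which $d$ vanishes.
\item[(c)] No window of $x$ or $y$ equals a window of $x$ or $y$ of another index.
\end{enumerate}
By (b), the interval in (a) contains no $m$ consecutive zeros of $d$. Thus a regular
pair is a member of $\D$ extended by a common prefix and a common suffix.

For each $j$ there are $(n-2m-j+1)\nu_j$ differences satisfying (a). The mean of $\Psi$
over them is at most $nm/N$, so all but a fraction $o(1)$ satisfy (b). Given $d$, each
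equality excluded by (c) holds for a fraction $q^{-k}$ of the words $x$. So (c) fails
for a fraction at most $4\binom n2q^{-k}\leq n^2/N$. Let $\Gamma$ be the graph on
$\X^n$ whose edges are the open regular pairs. We have shown that
\begin{equation}\label{eq:edges}
\E|E(\Gamma)|\geq(1-o(1))(1-n^2/N)\,\frac{q^n}{2}\sum_j(n-2m-j+1)\,\nu_jr^{m+j}.
\end{equation}

Condition on a regular pair $(x,y)$ being open, and let $(x,y')$ be another regular
pair. Call $s$ {\em new} if $y'[s]\notin\{x[s],y[s]\}$. By (c), the links of $(x,y')$ at
new indices are distinct and are not links of $(x,y)$. Hence $(x,y')$ is open with
conditional probability $r^u$, where $u$ is the number of new indices.

Regard a word $v$ as a path whose vertices are the pairs $(s,v_s\dots v_{s+m-1})$ and
whose edges are its windows. The paths $x$ and $y$ separate once and rejoin once. A
maximal run of new edges of $y'$ will be called an {\em arc}. Its two ends lie on
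$x\cup y$. Give an arc with $i$ edges the value $r^i$.

For $i\geq m$ there are at most $4q^{i-m}$ possible arcs with a given first index.
Since $qr\leq1$, these long arcs have total value at most $2n^2r^m$. An arc with $i<m$
edges is determined by its ends. These cannot lie on the same one of the two paths, for
then its edges would not be new. So $x$ and $y$ differ within each of the two end
blocks, but agree on their overlap $I$, of length $m-i$. This $I$ is counted in (b). It
gives at most two arcs, each of value $r^i\leq q^{|I|}/N$. The total value of all
possible arcs is therefore at most
$$\Phi=2n^2r^m+2/m.$$
The word $y'$ is determined by its nonempty set of arcs and at most one binary choice,
made where $x$ and $y$ separate. Thus the expected number of further edges of $\Gamma$
at $x$ is at most $2(e^\Phi-1)$. The same holds at $y$.

Let $Z$ be the size of a largest matching in $\Gamma$. Deleting one edge from every pair
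of adjacent edges leaves a matching, so
\begin{equation}\label{eq:Z}
\E Z\geq(3-2e^\Phi)\,\E|E(\Gamma)|.
\end{equation}
Closing a link $e$ removes at most $nq^nX_e$ edges. By Lemma \ref{lem:conc}, whp
$Z=\E Z+o(nq^n\mu)$.

The matching divides $\X^n$ into $q^n-Z$ classes of one or two words. Two words of length
$hn$ whose corresponding blocks lie in the same classes are confusable, because their
windows across block boundaries are equal. Hence $M(G,hn)\leq(q^n-Z)^h$, and
$R(G)\ln2\geq Z/(nq^n)$. Now apply (\ref{eq:edges}) and (\ref{eq:Z}).
\done

\section{Up to the critical density}

Below the critical density the construction and the converse agree to first order.

\begin{thm}\label{thm:sub}
If $1/q^2<r<1/q$, then whp
$$C_M(G)=\log q-(1+o(1))\,\frac{(q-1)(1-r)}{2(1-qr)\ln2}\,r^{m+1}.$$
\end{thm}

\proof
Put
$$A=\frac12\sum_{j\geq1}\nu_jr^j=\frac{(q-1)r(1-r)}{2(1-qr)}.$$
Fix $\varepsilon>0$. We apply Lemma \ref{lem:count} with $T=\infty$ and all $\lambda_i$
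equal to $\lambda=(A+\varepsilon)r^m$. The left side of (\ref{eq:cond}) does not depend
on $i$.

The members of $\D$ contribute to it $1+o(1)$ times half the total weight of the open
ones. By Lemma \ref{lem:conc} this is whp at most $(A+o(1))r^m$. By (\ref{eq:det}) and
(\ref{eq:las}), the other detours and the lassos contribute in expectation at most
$$\Bigl(\frac{(qr)^L}{1-qr}+o(1)\Bigr)r^m+O(N^{-2}),$$
and $N^{-2}=o(r^m)$. Since $L$ is arbitrary, Markov's inequality shows that
(\ref{eq:cond}) holds whp. Thus whp
$$R(G)\ln2\leq-\ln(1-\lambda)=(A+\varepsilon+o(1))r^m.$$

For the converse, take $n=m^2$ in Lemma \ref{lem:match}. It gives whp
$$R(G)\ln2\geq\Bigl(\frac12\sum_{j\leq L}\nu_jr^j-o(1)\Bigr)r^m.$$
Letting $\varepsilon\to0$ and $L\to\infty$ completes the proof.
\done

At $r=1/q$ the series defining $A$ diverges. We suppress the long detours by inserting
a zero once in about $\sqrt N$ letters. The case $q=2$ of the next theorem is our result
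on almost all binary channels.

\begin{thm}\label{thm:crit}
If $r=1/q$, then whp
$$\log q-5(\log q)\,q^{-m/2}\leq C_M(G)\leq\log q-\frac{1}{100}\,q^{-m/2}.$$
\end{thm}

\proof
Take $T=\lfloor\sqrt N/3\rfloor$ and define
$$\lambda_i=\sum_{I:\,\max I=i}f(I)\,(4/3)^{\lceil|I|/T\rceil},\qquad
Y=\lambda_1+\dots+\lambda_T.$$
The sequence $\lambda_i$ has period $T$. If $Y\leq1/4$, then the product of
$1-\lambda_i$ over a period is at least $3/4$, and (\ref{eq:cond}) holds. Lemma
\ref{lem:count} then gives
$$R(G)\leq\frac{\log(4q/3)}{T}\leq\frac{5\log q}{\sqrt N}.$$

It remains to check that whp $Y\leq1/4$. By (\ref{eq:det}), the detours contribute to
$\E Y$ at most
$$\frac{T}{2N}\sum_{j\geq1}2^{-\lfloor j/T\rfloor}(4/3)^{\lceil(2m+j)/T\rceil}
=(1+o(1))\frac{T}{2N}\cdot4T=\frac29+o(1).$$
A member $\gamma$ of $\D$ occurs in $Y$ on at most $T$ intervals, each time with a
coefficient $O(w(\gamma))$. Lemma \ref{lem:conc}, with $c=O(T)$, shows that the
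contribution of $\D$ to $Y$ is whp at most $2/9+o(1)$.

The spans below $3k$ contribute $o(1)$ in expectation. Those above $L\sqrt N$ contribute
$O((2/3)^{3L})$, with an absolute implied constant. By (\ref{eq:las}) the lassos
contribute $O(T^3/N^2)=o(1)$. Since $2/9<1/4$ and $L$ is arbitrary, Markov's inequality
gives the claim.

For the converse, take $L=1$ and $n=\lfloor\sqrt N/4\rfloor$ in Lemma \ref{lem:match}.
We have $\nu_jr^{m+j}\geq1/(4N)$, so the sum in that lemma is at least
$(1-o(1))n^2/(8N)$. As $3-2e^{1/8}>0.73$, whp
$$R(G)\geq R(G)\ln2\geq
\Bigl(\frac{15}{16}\cdot\frac{0.73}{64}-o(1)\Bigr)N^{-1/2}
\geq\frac{N^{-1/2}}{100}.$$
\done

\section{Above the critical density}

A matching accounts for at most one bit of redundancy per block, and our blocks are
longer than $m$. To prove a redundancy bounded away from zero we use the Lov\'asz number
instead.

For a graph $\Gamma$, let $\vartheta(\Gamma)$ be the minimum of the largest eigenvalue
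of a real symmetric matrix that has entries $1$ on the diagonal and at all non--adjacent
pairs. We use the following facts \cite{L,Kn}. Independent sets in the $j$-th strong
power of $\Gamma$ have at most $\vartheta(\Gamma)^j$ elements. The number $\vartheta$ is
at most the number of vertices, and does not increase on passing to an induced subgraph.
If the vertex set is partitioned, $\vartheta(\Gamma)$ is at most the sum of its values on
the parts.

Below, $J$ is an all--ones matrix, $\|\cdot\|$ is the operator norm, and $A\preceq B$
means that $B-A$ is positive semidefinite.

\begin{thm}\label{thm:super}
If $1/q<r<1$, there is a constant $c(q,r)>0$ such that whp
$$\log(1/r)-o(1)\leq C_M(G)\leq\log q-c(q,r).$$
\end{thm}

\proof
For the lower bound let $n=m^2$, and draw $x,y\in\X^n$ uniformly and independently. Call
$s$ {\em spare} if $x[s]=y[s]$ or if its link repeats an earlier one. Given the letters
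before position $s$, this has probability at most $q^{-k}+2nq^{-2k}\leq2q^{-k}$. If there
are $u$ spare indices, we can greedily select at least $u/k$ of them at mutual distances
at least $k$. Summing over the possible selections,
$$\E r^{-u}\leq(1+2(qr)^{-k})^n\leq2.$$
The pair is open with probability $r^{n-m-u}$. So whp there are at most
$mq^{2n}r^{n-m}$ ordered confusable pairs, equal words included. Tur\'an's theorem gives
$M(G,n)\geq r^{-(n-m)}/m$, as required.

We prove the upper bound in four steps. All constants depend only on $q$ and $r$. Fix
$\eta\in(0,1)$ such that $\rho=r^{-1-\eta}/q<1$, and put
$$K=\Bigl\lceil\frac8\eta\Bigr\rceil,\quad H=\Bigl\lfloor\frac m2\Bigr\rfloor,\quad
h=\Bigl\lfloor\frac m4\Bigr\rfloor,\quad b=\Bigl\lfloor\frac{\eta m}{16K}\Bigr\rfloor,
\quad n=2m+KH-b.$$

\medskip\noindent{\em Step 1: making the indices independent.}
The {\em anchors} are the intervals $(m+iH-b,\,m+iH]$ for $0\leq i\leq K$. Every window
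of a word of length $n$ contains a whole anchor. A position is {\em free} if it is
neither in an anchor nor among the first or the last $m$ positions. The free positions
form $K$ stretches of length $H-b$. Two words are in the same {\em class} if they agree
outside the free positions.

Let $\Gamma$ join the distinct confusable words of the same class. As at the end of Lemma
\ref{lem:match}, a code of length $jn$ is an independent set in the $j$-th strong power
of $\Gamma$. Hence $C_M(G)\leq\frac1n\log\vartheta(\Gamma)$. Since $n\leq(K+2)m$, by
Markov's inequality it is enough to show that
\begin{equation}\label{eq:goal}
\E\vartheta(\Gamma)\leq q^ne^{-\Omega(m)}.
\end{equation}

Call a word {\em clean} if the content of each anchor occurs nowhere else in it. All but
a fraction $(K+1)nq^{-b}=e^{-\Omega(m)}$ of the words are clean. If $x,y$ are clean words
of the same class and $x[s]=y[t]$, then $s=t$, because $x[s]$ contains an anchor.

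Fix a class $V$. Take independent $0$--$1$ variables $\xi_s(e)$ of mean $r$, one for each
index $s$ and link $e$. Let $\Gamma'$ join distinct $x,y\in V$ if
$\xi_s(\{x[s],y[s]\})=1$ whenever $x[s]\neq y[s]$. Among clean words of $V$ a link can
occur at only one index. So $\Gamma$ and $\Gamma'$ induce random graphs with the same
distribution on these words. By the properties of $\vartheta$, (\ref{eq:goal}) follows if
we prove
$$\E\vartheta(\Gamma')\leq|V|e^{-\Omega(m)}.$$
Set $B_s(x,y)=\xi_s(\{x[s],y[s]\})/r$ if $x[s]\neq y[s]$, and $B_s(x,y)=1$ otherwise.

\medskip\noindent{\em Step 2: a norm estimate.}
Fix an integer $p\geq2$ with $r^{-9(K+2)}\rho^{p-1}\leq\rho^{2p/3}$ and
$q^{1/(2p)}\leq\rho^{-1/16}$. Let $I$ be a set of free positions, and consider the
$q^{|I|}$ words of $V$ with prescribed letters outside $I$. For a set $S$ of indices, let
$I(S)$ be the set of positions of $I$ covered by the corresponding windows. Suppose that
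$t\in S$, that $c=|I(\{t\})|$, and that
\begin{equation}\label{eq:hall}
|S|\leq9(K+2)c,\qquad |S'|\leq(1+\eta)|I(S')|\ \mbox{ for all } S'\subseteq S.
\end{equation}
We claim that the symmetric matrix
$$\Delta(x,y)=q^{-|I|}\,(B_t(x,y)-1)\prod_{s\in S\setminus\{t\}}B_s(x,y)$$
satisfies, with a constant $C$,
\begin{equation}\label{eq:norm}
(\E\|\Delta\|^{2p})^{1/(2p)}\leq C\rho^{c/4}.
\end{equation}

Expand $\E\,{\rm tr}\,\Delta^{2p}$ as a sum over closed walks $x^1,\dots,x^{2p}$. Let
$2p-\delta_s$ be the number of distinct windows among $x^1[s],\dots,x^{2p}[s]$. By
connectedness, at least $2p-\delta_s-1$ distinct links are traversed at index $s$. A link
traversed $i$ times contributes $r^{1-i}$ if $s\neq t$. If $s=t$, it contributes at most
$r^{1-i}$ in absolute value, and $0$ when $i=1$. So index $s$ contributes a factor of
absolute value at most $r^{-1-\delta_s}$. In a nonzero term at most $p$ distinct links
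occur at index $t$, whence $\delta_t\geq p-1$.

Fix the pattern of equalities among the windows at each index of $S$. At a position
covered by window $s$, the $2p$ letters can be chosen in at most $q^{2p-\delta_s}$ ways.
Write $S_a=\{s\in S:\delta_s\geq a\}$. By (\ref{eq:hall}), the pattern contributes at most
$$r^{-|S|}\prod_{a\geq1}r^{-|S_a|}q^{-|I(S_a)|}
\leq r^{-|S|}\prod_{a\geq1}\rho^{|I(S_a)|}
\leq r^{-|S|}\rho^{(p-1)c}\leq\rho^{2pc/3}.$$
The indices at which two words of $V$ have different windows form a union of intervals of
length $k$, and so a union of at most $K+2$ intervals. Its intersection with $S$ has at
most $(|S|+1)^{2K+4}$ possible values. The number of patterns is thus bounded by a fixed
polynomial in $c$, and (\ref{eq:norm}) follows.

\medskip\noindent{\em Step 3: the two ends of a block.}
For $s\leq h$, the factor $B_s$ depends only on the first $s$ free letters of the two
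words. Consider the tree of words $\sigma\in\X^j$, $0\leq j\leq h$, giving the first $j$
free letters. At a node $\sigma$ we use matrices indexed by the $q^{h-j}$ leaves below it.
Let $P_i$ be the orthogonal projection onto the functions of the first $i$ letters after
$\sigma$. For a matrix $A$, let $A^*$ be obtained by replacing with $0$ the entries at
pairs that agree in the first letter after $\sigma$. Then
$$\|A^*\|\leq2\|A\|,\qquad P_0=P_0^*+P_1/q,\qquad\|P_0^*\|\leq1.$$

Fix $\theta$ with $\max\{2/3,\rho^{1/4}\}<\theta<1$. Then fix an integer $D\geq1$ with
$\sum_{i>D}2C\rho^{i/4}\theta^{-i}\leq1/8$. For a node $\sigma$ of depth $j<h/2$ define,
with entrywise products,
$$A_\sigma=\Bigl(q^{j-h}\prod_{s=j+D+1}^{h}B_s\Bigr)^*,\qquad
\Delta_{\sigma,i}=\Bigl(q^{j-h}(B_{j+i}-J)\prod_{s=j+D+1}^{j+i-1}B_s\Bigr)^*,$$
where $D<i\leq h-j$. We have $A_\sigma=P_0^*+\sum_i\Delta_{\sigma,i}$ and
$\Delta_{\sigma,i}=P_i\Delta_{\sigma,i}P_i$.

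Apply Step 2 with $I$ the $i$ positions after $\sigma$. The window of index $j+a$ covers
the first $a$ of them. So (\ref{eq:hall}) holds with $c=i$, and
$\E\|\Delta_{\sigma,i}\|\leq2C\rho^{i/4}$.

Call a node $\sigma$ of depth $j<h/2$ {\em good} if
\begin{enumerate}
\item[(i)] $\xi_s(\{x[s],y[s]\})=1$ for $j<s\leq j+D$ and all $x,y$ below $\sigma$ that
differ in the first letter after $\sigma$;
\item[(ii)] $\sum_i\theta^{-i}\|\Delta_{\sigma,i}\|\leq1/4$.
\end{enumerate}
The two conditions are independent, so $\sigma$ is good with probability at least
$\beta=\frac12r^{Dq^{2D}}$. Moreover, distinct nodes involve disjoint sets of variables,
and are good independently.

At a good node we have $\|A_\sigma\|\leq2$ and
\begin{equation}\label{eq:good}
P_0\preceq A_\sigma+\sum_{i\geq1}a_iP_i,\qquad\sum_{i\geq1}a_i\theta^{-i}\leq1.
\end{equation}
Here $a_1=1/q$, $a_i=\|\Delta_{\sigma,i}\|$ for $D<i\leq h-j$, and the other $a_i$ vanish.
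At the remaining inner nodes we use $P_0\preceq P_1$.

Let $g_\sigma(x)$ count the good nodes on the path from $\sigma$ to the leaf $x$,
including $\sigma$. We claim that at every node $\sigma$
$$P_0\preceq\sum_\tau c_\tau A_\tau+{\rm diag}\bigl(\theta^{g_\sigma(x)}\bigr)$$
for some $c_\tau\in[0,1]$. The sum is over the good nodes at or below $\sigma$, and each
$A_\tau$ is extended by zeros. The claim is trivial at the leaves. For the induction,
note that $P_i$ is the direct sum of the matrices $P_0$ of the descendants of $\sigma$ at
distance $i$. Passing to such a descendant loses at most $i$ good nodes, and passing to a
child of a node that is not good loses none. So the claim follows from (\ref{eq:good}) or
from $P_0\preceq P_1$.

At the root we obtain
$$J/q^h\preceq U+F,\qquad U=\sum_\sigma c_\sigma A_\sigma,\qquad
F={\rm diag}\bigl(\theta^{g(x)}\bigr),$$
where $g(x)$ counts all good nodes above $x$. Nodes of equal depth have disjoint supports,
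so $\|U\|\leq2h$. Reading the words backwards gives in the same way
$J/q^h\preceq U'+F'$ on the last $h$ free letters, with a counting function $g'$.

\medskip\noindent{\em Step 4: joining the ends.}
Let $Q$ be the projection onto the constant functions of the remaining free letters.
Taking tensor products,
\begin{equation}\label{eq:tensor}
J/|V|\preceq(U+F)\otimes Q\otimes(U'+F').
\end{equation}
Let $W$ be the entrywise product of $U\otimes Q\otimes U'$ and all the $B_t$ with
$h<t\leq n-m-h$. By (i) and the definition of $A_\sigma$, the matrix $W$ is supported on
the edges of $\Gamma'$. We show that
\begin{equation}\label{eq:W}
\E\|W-U\otimes Q\otimes U'\|\leq e^{-\Omega(m)}.
\end{equation}

Expand $U$ and $U'$ over nodes $\sigma$ and $\tau$, and telescope the product of the
$B_t$. The term belonging to $(\sigma,\tau,t)$ is a matrix $\Delta$ as in Step 2,
multiplied by a coefficient in $[0,1]$, with the operation $*$ applied at both ends. Its
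set $I$ consists of the free positions not fixed by $\sigma$ or $\tau$. Both nodes have
depth less than $h/2$. So $c\geq h/2\geq m/9$, which gives the first part of
(\ref{eq:hall}).

For the second part, let $\bar I$ be the smallest interval containing $I$. It has at most
$Kb\leq\eta m/16$ anchor positions, and every window of $S$ meets it. Let
$S'\subseteq S$.
\begin{itemize}
\item If $S'$ covers $\bar I$, then $|S'|\leq|\bar I|+m\leq|I|+2m\leq(1+\eta)|I|$, because
$|I|\geq Km/4$.
\item Otherwise choose an uncovered position of $\bar I$. Map the windows to its left to
their last positions, and those to its right to their first positions. This is an
injection into the covered part of $\bar I$. If no anchor position of $\bar I$ is covered,
then $|S'|\leq|I(S')|$. If one is covered, the covering window contains at least $m/8$
positions of $I$ next to that anchor. Then
$|S'|\leq|I(S')|+\eta m/16\leq(1+\eta)|I(S')|$.
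\end{itemize}
So (\ref{eq:norm}) applies. For fixed $t$ and fixed depths of $\sigma$ and $\tau$, the
terms form a block diagonal matrix with at most $q^h$ blocks. Its expected norm is at most
$$4q^{h/(2p)}C\rho^{h/8}\leq4C\rho^{h/16}.$$
Summing over $t$ and the two depths proves (\ref{eq:W}).

Finally, let $V'$ consist of the words of $V$ for which both $g$ and $g'$ are at least
$\beta h/4$. By the Chernoff bound, $\E|V\setminus V'|\leq|V|e^{-\Omega(m)}$. Restrict
(\ref{eq:tensor}) to $V'$. The largest eigenvalue of $J/|V|-W$ on $V'$ is then at most
$$\varepsilon=(4h+1)\theta^{\beta h/4}+\|W-U\otimes Q\otimes U'\|.$$
The matrix $J-|V|W$ has entries $1$ on the diagonal and at the non--adjacent pairs of
$\Gamma'$. Hence
$$\vartheta(\Gamma')\leq\varepsilon|V|+|V\setminus V'|.$$
By (\ref{eq:W}), the right side has expectation at most $|V|e^{-\Omega(m)}$, as Step 1
requires.
\done

\section{Input constraints}

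Cohen, Fachini and K\"orner \cite{CFK} also consider memoryless channels whose inputs
must be walks in a given digraph. Let $C_5$ be the pentagon on $\mathbb{Z}_5$, in which
two letters are distinguishable if they differ by $\pm1$. They write $Sp(C_5,K_5)$ for
the upper limit of $\frac1n\log$ of the largest size of a code of length $n$ whose words
never have two equal consecutive letters. They conjecture that it equals $1$. A short
construction, independent of the previous sections, shows that it is larger.

\begin{thm}\label{thm:pent}
$$Sp(C_5,K_5)\geq\frac14\log20>1.08.$$
\end{thm}

\proof
We construct words of length $4n$. Fill the $2n$ odd positions with a concatenation of $n$
words of Shannon's code $\{(a,2a):a\in\mathbb{Z}_5\}$ from \cite{Sh}. This gives $5^n$
pairwise distinguishable fillings.

Any two vertices of the pentagon meet at most four of its five edges. So for each filling
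and each even position we can fix an edge of $C_5$ that avoids the letters in the
neighbouring positions. Put either endpoint of this edge in that position. The resulting
$5^n2^{2n}=20^n$ words have no equal consecutive letters.

Two of these words with different fillings are distinguishable in an odd position. Two
with the same filling carry the two endpoints of an edge in some even position.
\done

The exact value of $Sp(C_5,K_5)$ is not determined here; by \cite{L} it is at most
$\frac12\log5$. We end with a question raised by Theorem \ref{thm:crit}. For a uniformly
chosen binary channel $G$ with memory $m$, does
$$2^{m/2}\,(1-C_M(G))$$
converge in probability to a constant?

\end{document}
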